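\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uff}{u_{\textup{ff}}}

\begin{document}
\begin{frontmatter}

\title{The price of certified stability for single--hidden--layer neural feedforward control of nonminimum phase systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A physics--guided neural network (PGNN) may represent the inverse of a nonlinear system with very few neurons, but for a nonminimum phase system this inverse is unstable. A recent remedy is to extend the reference preview and to impose an input--to--state stability (ISS) test during training. We study how many neurons this costs for PGNNs with a linear physical layer and one hidden layer, when the feedforward error must be at most a small $\eps$ for all references bounded by one. We construct a system whose exact inverse has four neurons (one $\tanh$, three ReLU), and for which every such controller that passes the test and uses at most $c\log(1/\eps)$ past inputs needs $\eps^{-c\log(1/\eps)}$ neurons, with $c>0$ a constant. For a system whose inverse has three $\tanh$ neurons the bound is $\eps^{-c}$. Both bounds allow any preview, any weights and any locally Lipschitz activations, and they hold for every stability test that makes the frozen linearizations of the controller stable. For controllers without past inputs, the bound $\eps^{-c}$ holds whenever the inverse is a single--hidden--layer $\tanh$ PGNN and the system has one zero, which is uniformly nonminimum phase, is not cancelled, and varies with the operating point. All three bounds are sharp up to the constant in the exponent, whereas stable deep controllers for these systems need only $O(\log^2(1/\eps))$ neurons.
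\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:Intro}
The tracking accuracy of a motion system depends largely on the inverse model in its feedforward controller. If the system is nonminimum phase, this model is unstable and cannot be run forward in time. For linear systems, one then uses non--causal filtering or a stable approximation~\cite{Zundert2018}. For nonlinear systems, a bounded inverse can be computed by a fixed--point iteration~\cite{Devasia1996,Zeng2000}, and the error caused by a finite preview decays exponentially with the preview length~\cite{Zou2007}.

Bolderman et al.~\cite{Bolderman2024} learn the inverse with a physics--guided neural network (PGNN), i.e., a physical model in parallel with a neural network (NN). They derive an input--to--state stability (ISS) test that can be enforced during training. For nonminimum phase systems, they give the PGNN more future references and remove one past input per unstable pole. Their framework allows any depth, and their experiments use one hidden layer. In their nonminimum phase example, $16$ neurons give a large improvement over linear feedforward. It is recognized that stability constraints of this kind restrict the model class~\cite{Sivaranjani2025}, and successively weaker tests have been developed for neural input--output models~\cite{Bonassi2021,DAmico2022}. One may therefore hope that, with a better test and enough preview, a small unstable inverse can always be replaced by a stable PGNN with one hidden layer of moderate width.

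In this paper we show that it cannot. Let $\eps$ be the permitted feedforward error, uniformly over references bounded by one, and let $\ell=\log(1/\eps)$. For the systems that we study, a preview of $O(\ell)$ samples suffices. For PGNNs with a linear physical layer and one hidden layer, we prove the following as $\eps\to0$.
\begin{enumerate}
\item There is a system with a four--neuron inverse for which the smallest stable controller has $e^{\Theta(\ell^2)}$ neurons, and a system with a three--neuron $\tanh$ inverse for which it has $e^{\Theta(\ell)}$ neurons. The controller may use any preview and up to $c\ell$ past inputs. Stability means that its frozen linearizations have no poles outside the unit circle, which the test of~\cite{Bolderman2024} implies.
\item For a system with a single zero that is nonminimum phase, the architecture of~\cite{Bolderman2024} retains no past inputs. Suppose that the inverse is a $\tanh$ PGNN with one hidden layer, and that the zero is uniformly nonminimum phase, is not cancelled, and varies with the operating point. Then this architecture always needs $e^{\Theta(\ell)}$ neurons.
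\end{enumerate}
For each of these systems, a stable controller with $O(\ell)$ hidden layers needs only $O(\ell^2)$ neurons.

\begin{remark}
The closest lower bounds that we know concern static functions. Depth separations are available for measures with unbounded support~\cite{Eldan2016,Bortolotto2026}, on bounded domains with bounded weights~\cite{Daniely2017,Safran2024}, and for monomials as the error vanishes~\cite{Rolnick2018}. There, a hard target is chosen for each dimension. Here, one system with a few parameters is fixed, and the approximant is a recursion. The growth $e^{\Theta(\ell^2)}$ is also that of the metric entropy of the whole class of Lipschitz systems with exponentially fading memory~\cite{Pan2024}, but entropy gives no lower bound for an individual system. We are not aware of an earlier width lower bound for stable neural inverses. The known techniques that we use are credited where they appear.
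\end{remark}

Sec.~\ref{sec:Prelim} defines the systems and controllers and states the problem. Sec.~\ref{sec:Lower} contains the lower bounds, and Sec.~\ref{sec:Upper} the matching constructions. Examples follow in Sec.~\ref{sec:Examples} and conclusions in Sec.~\ref{sec:Conclusions}. The proofs are collected in the appendices.

\section{Preliminaries}
\label{sec:Prelim}
Signals are indexed by $k\in\mathbb{Z}$. We write $\|\cdot\|_\infty$ for the supremum norm, $|x|$ for the Euclidean norm of $x\in\R^d$, and $s_+:=\max\{s,0\}$. For a multi--index $\mu$, $|\mu|$ is the sum of its entries. The constants $C$, and those in $O(\cdot)$, may depend on the system but never on the controller. Throughout, $\ell:=\log(1/\eps)$.

\subsection{Stable inversion}
We consider systems with input $u$ and output $y$ whose inverse dynamics are
\begin{equation}
\label{eq:Inverse}
u(k)=H\big(u(k-1),\phi_y(k)\big),\qquad H(u,\phi):=au+\theta^T\phi+g(u,\phi),
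\end{equation}
where $\phi_y(k):=[y(k+1),\ldots,y(k+1-n_a)]^T$. This is the case $n_b=2$, $n_k=0$ of~\cite{Bolderman2024}. The system has one zero, and the next assumption makes it uniformly nonminimum phase.

\begin{assumption}
\label{as:NMP}
The function $g$ is globally Lipschitz, and its Lipschitz constant $L_u$ with respect to $u$ satisfies $\lambda:=|a|-L_u>1$.
\end{assumption}

For a bounded reference $r$, the map
\begin{equation}
\label{eq:Picard}
(\mathcal{T}_ru)(k-1):=a^{-1}\Big(u(k)-\theta^T\phi_r(k)-g\big(u(k-1),\phi_r(k)\big)\Big)
\end{equation}
is then a contraction on bounded sequences, with factor $\rho:=(1+L_u)/|a|<1$. Hence, \eqref{eq:Inverse} with $y=r$ has exactly one bounded solution $u_r$, the \emph{ideal feedforward input}. Since $|H(u,\phi)-H(u',\phi)|\geq\lambda|u-u'|$, subtracting the equations for two references and iterating gives
\begin{equation}
\label{eq:Fading}
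|u_r(k)-u_{r'}(k)|\leq C\sum_{j\geq1}\lambda^{-j}\,\|\phi_r(k+j)-\phi_{r'}(k+j)\|_\infty .
\end{equation}

\subsection{PGNN feedforward controllers with extended preview}
\begin{definition}
\label{def:Controller}
A \emph{shallow PGNN} with $n$ neurons, preview $p$ and $q\geq0$ past inputs is a recursion
\begin{align}
\label{eq:Controller}
\begin{split}
\uff(k)&=N\big([r(k+p),\ldots,r(k-p),\uff(k-1),\ldots,\uff(k-q)]^T\big),\\
N(\phi)&=\theta_{\textup{phy}}^T\phi+b_0+\sum_{i=1}^n c_i\,\alpha_i(w_i^T\phi+b_i),
\end{split}
\end{align}
with arbitrary real parameters and locally Lipschitz activations $\alpha_i:\R\to\R$. It is \emph{$\eps$--accurate} if, for every $r$ with $\|r\|_\infty\leq1$, the recursion has a solution with $\|\uff-u_r\|_\infty\leq\eps$.
\end{definition}

\begin{remark}
Suppose that the system input is $u=\uff+u_{\textup{fb}}$, where the feedback satisfies $\|u_{\textup{fb}}\|_\infty\leq\Gamma\|r-y\|_\infty$, and that all signals are bounded. Then $u=u_y$, and~\eqref{eq:Fading} gives $\|\uff-u_r\|_\infty\leq(C+\Gamma)\|r-y\|_\infty$. For a fixed feedback controller of finite gain, our lower bounds thus apply to the tracking error as well.
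\end{remark}

\begin{definition}
\label{def:Frozen}
Let $N_j$ be the partial derivative of $N$ with respect to the entry $\uff(k-j)$. The controller~\eqref{eq:Controller} is \emph{frozen stable} if, for almost every $\phi$, all roots of $\zeta^q-\sum_{j=1}^qN_j(\phi)\zeta^{q-j}$ lie in the closed unit disc. Every controller with $q=0$ is frozen stable.
\end{definition}

\begin{remark}
\label{re:Test}
The ISS test of~\cite[Theorem~4.1]{Bolderman2024} implies frozen stability. In that test, $(A,B)$ is the companion form of the physical layer, $P\succ0$, $Q=P-A^TPA\succ0$, and the vector $K_{\uff}$ bounds the partial derivatives of the NN with respect to the past inputs. It requires
\[
c_\beta|K_{\uff}|^2<(1-\beta)\lambda_{\min}(Q),\qquad c_\beta:=B^TPB+\frac{|A^TPB|^2}{\beta\lambda_{\min}(Q)},
\]
for some $\beta>0$. With $V(x)=x^TPx$, completing the square gives
\[
V(Ax+Bv)-V(x)\leq-(1-\beta)\lambda_{\min}(Q)|x|^2+c_\beta v^2 .
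\]
Hence, $A+B\delta^T$ is a Schur matrix whenever $|\delta|\leq|K_{\uff}|$, and every frozen linearization has this form. Likewise, any test that proves contraction of the recursion in a fixed norm implies frozen stability.
\end{remark}

\subsection{Problem statement}
If $g$ is an NN with one hidden layer, then~\eqref{eq:Inverse} is itself a $0$--accurate shallow PGNN with $q=1$. It is useless as a controller, because every error in its initial condition grows at least as fast as $\lambda^k$.

\emph{We ask how many neurons an $\eps$--accurate shallow PGNN needs once it is required to be frozen stable.}

By Remark~\ref{re:Test}, a lower bound for this problem applies to the training method of~\cite{Bolderman2024} with one hidden layer, for any data, regularization and preview. It also applies after any sharpening of the Lipschitz bound $K_{\uff}$.

\section{Lower bounds on the number of neurons}
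\label{sec:Lower}

\subsection{Controllers with past inputs}
Fix $0<\eta\leq1/26$ and consider the system
\begin{equation}
\label{eq:Plant}
y(k+1)=u(k)-2u(k-1)-g\big(u(k-1),y(k),y(k-1)\big),
\end{equation}
where $g$ is one of
\begin{align}
g_1(u,y_0,y_1)&:=\eta\big(\tanh(u+y_1)-\tanh u-\tanh y_1\big),\label{eq:g1}\\
g_2(u,y_0,y_1)&:=\eta\tanh y_0+\eta\big(|y_0|-|u+10y_1-7|\big)_+.\label{eq:g2}
\end{align}
Since $(|y|-|v|)_+=(v+y)_+-2v_++(v-y)_+$, the function $g_2$ consists of one $\tanh$ and three ReLU neurons. Both systems satisfy Assumption~\ref{as:NMP} with $a=2$. Both nonlinearities are $\frac12$--Lipschitz in the supremum norm, so an input error $\eps$ causes a tracking error of at most $6\eps$, even without feedback. The weight $\eta$ may be arbitrarily small.

\begin{theorem}[Price of stability]
\label{th:Main}
There exist $c,\eps_0>0$, depending only on $\eta$, such that the following holds for $0<\eps\leq\eps_0$. Every $\eps$--accurate, frozen stable shallow PGNN for~\eqref{eq:Plant}, with any preview and with $q\leq c\log(1/\eps)$ past inputs, satisfies
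\begin{enumerate}
\item[(i)] $n\geq\eps^{-c}$, if $g=g_1$;
\item[(ii)] $n\geq\eps^{-c\log(1/\eps)}$, if $g=g_2$.
\end{enumerate}
\end{theorem}
\begin{proof}
See~\ref{app:Main}.
\end{proof}

The proof uses three lemmas. Let $\Sigma_n$ be the set of sums of $n$ ridge functions, i.e., of functions $G(x)=\sum_{i=1}^nG_i(w_i^Tx)$ on $\R^d$ with continuous $G_i:\R\to\R$. The first lemma removes the recursion, and it is the only place where stability is used.

\begin{lemma}[Elimination of past inputs]
\label{le:Elimination}
Consider an $\eps$--accurate, frozen stable shallow PGNN for~\eqref{eq:Plant} with $g\in\{g_1,g_2\}$. Let $s_0\in\R$, and let $r_x$ be references that depend affinely on $x\in\R^d$ and satisfy $r_x(j)=0$ for $j\leq1$. Then there exists $G\in\Sigma_{n+1}$ such that, whenever $\|r_x\|_\infty\leq1$,
\begin{equation}
\label{eq:Elimination}
\big|G(x)-\vartheta(x)\big(u_{r_x}(0)-s_0\big)\big|\leq2^q\eps\quad\text{for some }\vartheta(x)\in[3^{-q},1].
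\end{equation}
\end{lemma}
\begin{proof}
See~\ref{app:Elimination}.
\end{proof}

The factor $\vartheta(x)$ is unknown, so $G$ reproduces the ideal input only up to a multiplicative error. Such an error hides the weak, high--order interactions among future references. We therefore construct references along which the dominant terms of $u_r(0)-s_0$ cancel. What remains is essentially $e^{|x|^2}$ for $g_1$, and a bump on a thin spherical shell for $g_2$. The next two lemmas show that even crude approximations of these functions need many ridge functions.

\begin{lemma}[Multiplicative approximation of $e^{\pm|t|^2}$]
\label{le:Gaussian}
There exist absolute constants $h,\gamma\in(0,1]$ with the following property. Let $d\geq1$, $\varsigma\in\{-1,1\}$, $b_0\in\R$ and $b\in\R^d$. If $G\in\Sigma_n$ is positive on $[-h,h]^d$ and
\begin{equation}
\label{eq:GaussianHyp}
\big|\log G(t)-b_0-b^Tt-\varsigma|t|^2\big|\leq\gamma d,\qquad t\in[-h,h]^d,
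\end{equation}
then $n\geq e^{\gamma d}/(2d+1)$.
\end{lemma}
\begin{proof}
See~\ref{app:Gaussian}.
\end{proof}

The proof is a version of the partial derivative rank method~\cite{Nisan1997}, which was used for NNs in~\cite{Rolnick2018}. We arrange that a weighted trace of the derivative matrix is an integral against a \emph{nonnegative} density. This allows a multiplicative error as large as $e^{\gamma d}$.

\begin{lemma}[Thin shells]
\label{le:Shell}
Let $d\geq2$ and $\nu\geq1$ be integers, $D:=\binom{\nu+d-1}{d-1}$ and $0<\Delta\leq\frac14$. Let $\|\cdot\|$ be the $L^2$ norm for the uniform probability measure on the unit ball of $\R^d$. If $F$ is a continuous radial function that vanishes for $\big||x|^2-\frac12\big|>\Delta$, then every $G\in\Sigma_n$ with $n\leq D$ satisfies
\begin{equation}
\label{eq:Shell}
\|F-G\|^2\geq\Big(1-\frac nD\Big)\big(1-8(4\nu+d)^2\Delta\big)\|F\|^2 .
\end{equation}
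\end{lemma}
\begin{proof}
See~\ref{app:Shell}.
\end{proof}

The principle behind Lemma~\ref{le:Shell} is known: in $L^2$, ridge functions approximate radial functions essentially no better than polynomials do~\cite{Konovalov2008}. We give a proof because we need the dependence on $d$ explicitly.

\begin{remark}
Theorem~\ref{th:Main} remains true if $N$ contains an additional locally Lipschitz physical model with a fixed preview $p_0$, with constants that also depend on $p_0$. Delaying the references of the proof by $p_0$ samples multiplies $u_r(0)$ by $2^{-p_0}$, and the additional model then adds only a constant to $G$.
\end{remark}

\subsection{Systems whose zero varies with the operating point}
We now consider general systems~\eqref{eq:Inverse}, for which the extended preview architecture of~\cite{Bolderman2024} has $q=0$. For a constant reference $\bar r\in\R$, the ideal input is a constant $\bar u(\bar r)$. If $g$ is differentiable, define
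\begin{equation}
\label{eq:Zero}
z(\bar r):=\partial_uH,\qquad \chi(\bar r):=\sum_{i=0}^{n_a}H_i\,z(\bar r)^{-i},
\end{equation}
where $H_i$ is the partial derivative with respect to $y(k+1-i)$, and all derivatives are taken at this equilibrium. The linearized system has the transfer function $(1-z\zeta^{-1})/\sum_iH_i\zeta^{1-i}$. Thus, $z(\bar r)$ is its zero, and $\chi(\bar r)\neq0$ means that no pole cancels it.

\begin{theorem}[Varying zero]
\label{th:Generic}
Suppose that Assumption~\ref{as:NMP} holds, that $g$ is of class $C^3$, and that
\begin{equation}
\label{eq:Curved}
\chi(\bar r_0)\neq0,\qquad(\log|z|)''(\bar r_0)\neq0
\end{equation}
for some $\bar r_0\in(-1,1)$. Then there exist $c,\eps_0>0$ such that, for $0<\eps\leq\eps_0$, every $\eps$--accurate shallow PGNN with $q=0$ and any preview has $n\geq\eps^{-c}$.
\end{theorem}

\begin{corollary}[$\tanh$ inverses]
\label{co:Tanh}
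Suppose that Assumption~\ref{as:NMP} holds and that $g$ is a $\tanh$ NN with one hidden layer. If $z$ is not constant and $\chi$ is not identically zero, then the conclusion of Theorem~\ref{th:Generic} holds.
\end{corollary}
\begin{proof}
See~\ref{app:Generic} for both statements.
\end{proof}

\section{Matching upper bounds}
\label{sec:Upper}
The following constructions combine the iteration~\eqref{eq:Picard} with classical polynomial approximation and the emulation of polynomials by NNs~\cite{Mhaskar1996}. They use no past inputs, so stability is automatic.

\begin{proposition}[Sufficient size]
\label{pr:Upper}
Suppose that Assumption~\ref{as:NMP} holds and $0<\eps\leq\frac12$. Each of the following controllers can be made $\eps$--accurate with $q=0$ and $p=O(\ell)$:
\begin{enumerate}
\item[(a)] a shallow $\tanh$ PGNN with $e^{O(\ell^2)}$ neurons;
\item[(b)] a shallow $\tanh$ PGNN with $e^{O(\ell)}$ neurons, if $g$ is a $\tanh$ NN with one hidden layer;
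\item[(c)] an NN with $O(\ell)$ hidden layers of $O(\ell)$ neurons each, if $g$ has one hidden layer of $\tanh$ or ReLU neurons;
\item[(d)] a shallow PGNN with $O(\ell)$ neurons, if $g$ is as in (c) and does not depend on $u$.
\end{enumerate}
The controllers in (c) and (d) use the same activations as $g$.
\end{proposition}
\begin{proof}
See~\ref{app:Upper}.
\end{proof}

Hence, all lower bounds of Sec.~\ref{sec:Lower} on the number of controller neurons are sharp up to the constant in the exponent. In the same sense, $g_2$ is a hardest case among all systems that satisfy Assumption~\ref{as:NMP}, and $g_1$ is a hardest case among those in which $g$ is a $\tanh$ NN with one hidden layer.

\section{Examples}
\label{sec:Examples}
\emph{\textbf{One neuron:}} consider $y(k+1)=u(k)-2u(k-1)-g$ and $0<\eta<1$. For $g=\eta\tanh y(k)$, Proposition~\ref{pr:Upper}(d) applies. This case resembles the nonminimum phase example of~\cite{Bolderman2024}, in which the nonlinear force depends only on the position. For $g=\eta\tanh u(k-1)$, we have $\bar u+\eta\tanh\bar u=-\bar r$, $z=2+\eta(1-\tanh^2\bar u)$ and $\chi=1$, so Corollary~\ref{co:Tanh} applies. Moving one neuron from the output to the past input thus changes the required width from $O(\ell)$ to $e^{\Theta(\ell)}$ when $q=0$. Table~\ref{tab:Summary} compares these systems with~\eqref{eq:g1} and~\eqref{eq:g2}.

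\begin{table}[ht]
\centering
\caption{Number of neurons for accuracy $\eps=e^{-\ell}$, as $\eps\to0$.}
\label{tab:Summary}
\small
\begin{tabular}{|l|c|l|c|}\hline
$g$ & Unstable inverse & Frozen stable, shallow & Deep, $q=0$\\ \hline\hline
$\eta\tanh y(k)$ & $1$ & $O(\ell)$ for $q=0$ & not needed\\ \hline
$\eta\tanh u(k-1)$ & $1$ & $e^{\Theta(\ell)}$ for $q=0$ & $O(\ell^2)$\\ \hline
$g_1$ & $3$ & $e^{\Theta(\ell)}$ for $q\leq c\ell$ & $O(\ell^2)$\\ \hline
$g_2$ & $4$ & $e^{\Theta(\ell^2)}$ for $q\leq c\ell$ & $O(\ell^2)$\\ \hline
\end{tabular}
\end{table}

\emph{\textbf{An exponentially varying zero:}} the second condition in~\eqref{eq:Curved} cannot be replaced by $z'(\bar r_0)\neq0$. Take $u(k)=4e^{y(k)}\big(u(k-1)-y(k+1)\big)$, modified outside the operating range so that Assumption~\ref{as:NMP} holds. Then $z(\bar r)=4e^{\bar r}$, $\chi(0)=-4$, and
\[
u_r(0)=\sum_{j\geq0}4^{-j}\,r(j+2)\,e^{-r(1)-\cdots-r(j)} .
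\]
The $j$th term is at most $(e/4)^j$ in magnitude, and it is a uniform limit of combinations of two exponential neurons. Hence, $O(\ell)$ neurons suffice.

\section{Conclusions}
\label{sec:Conclusions}
For a fixed nonminimum phase system, requiring frozen stability can raise the width of a shallow PGNN with at most $c\log(1/\eps)$ past inputs from four to $\eps^{-\Theta(\log(1/\eps))}$. A longer preview, larger weights, other activations and sharper Lipschitz bounds do not remove this cost. Logarithmic depth does.

The bounds are asymptotic, their constants are not optimized, and they concern the worst bounded reference rather than a given motion profile. They do not cover controllers that are ISS without being frozen stable, or controllers with more than $c\log(1/\eps)$ past inputs. We also leave open whether Theorem~\ref{th:Generic} extends to $q>0$.

\appendix

\section{Proof of Lemma~\ref{le:Elimination}}
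\label{app:Elimination}
\begin{proof}
At almost every $\phi$ we have $1-\sum_jN_j\zeta^j=\prod_{i=1}^q(1-\zeta_i\zeta)$, where $|\zeta_i|\leq1$ and the non--real $\zeta_i$ come in conjugate pairs. Therefore,
\begin{equation}
\label{eq:Convex}
2^{-q}\leq1-\sum_{j=1}^q2^{-j}N_j\leq(3/2)^q,\qquad1+\sum_{j=1}^q|N_j|\leq2^q .
\end{equation}
These constraints on the gradient are convex, so they hold everywhere for mollifications of $N$. The bounds on increments that they imply pass to $N$ in the limit. Define
\[
\Xi(x,s):=s-N\big([r_x(p),\ldots,r_x(-p),2^{-1}s,\ldots,2^{-q}s]^T\big).
\]
By the first part of~\eqref{eq:Convex}, all difference quotients of $\Xi$ in $s$ lie in $[2^{-q},(3/2)^q]$.

Both nonlinearities satisfy $g(u,0,0)=0$. Since $r_x(j)=0$ for $j\leq1$, it follows that $u_{r_x}(-j)=2^{-j}u_{r_x}(0)$ for $j\geq0$. If $\|r_x\|_\infty\leq1$, then~\eqref{eq:Controller} at $k=0$, $\eps$--accuracy and the second part of~\eqref{eq:Convex} give $|\Xi(x,u_{r_x}(0))|\leq2^q\eps$. Hence, $G(x):=-(2/3)^q\,\Xi(x,s_0)$ satisfies~\eqref{eq:Elimination}. Each neuron contributes one ridge function to $G$, and the affine terms contribute one more.
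\end{proof}

\section{Proof of Lemma~\ref{le:Gaussian}}
\label{app:Gaussian}
\begin{proof}
\emph{Step 1: a nonnegative test function.} Let $f$ be the probability density proportional to $(1-4x^2)_+^6$, and let $I_j:=\int_{-1/2}^{1/2}(f^{(j)})^2/f<\infty$ for $j=0,1,2$. The functions $f^{(j)}/(f\sqrt{I_j})$ are orthonormal in $L^2(f\,dx)$, because $\int f'=\int f''=0$ and $f'f''/f$ is odd.

The density $\varphi:=f*f$ is even, of class $C^4$, supported on $[-1,1]$ and positive on $(-1,1)$. On $[0,1]$ it is a polynomial with a zero of order $13$ at $1$. Thus, $\varphi^{(4)}\geq|\varphi''|$ near $\pm1$, while $\varphi$ is bounded away from zero on the rest of $[-1,1]$. We can therefore fix $\kappa>0$ such that $\kappa I_1\leq1$, $\kappa I_2\leq1$ and
\[
\psi:=\varphi+\varsigma\kappa\varphi''+\kappa\varphi^{(4)}\geq0\qquad\text{for both signs }\varsigma .
\]
Let $f_d$, $\varphi_d$ and $\psi_d$ denote the $d$--fold tensor powers.

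\emph{Step 2: a matrix of low rank.} For $h\in(0,1]$, put $\tilde G(x):=G(hx)e^{-b_0-hb^Tx}$. For $\mu,\nu\in\{0,1,2\}^d$ and $I_\mu:=\prod_iI_{\mu_i}$, define
\[
M_{\mu\nu}:=(I_\mu I_\nu)^{-1/2}\iint\tilde G(x+x')\,\partial^\mu f_d(x)\,\partial^\nu f_d(x')\,dx\,dx' .
\]
If the profiles $G_i$ are smooth, every $\partial^\mu\tilde G$ lies in the span of the functions $e^{-hb^Tx}G_i^{(j)}(hw_i^Tx)$ with $1\leq i\leq n$ and $0\leq j\leq2d$. Integration by parts in $x$ shows that row $\mu$ of $M$ is a multiple of the image of $\partial^\mu\tilde G$ under one fixed linear map. Hence, $\operatorname{rank}M\leq n(2d+1)$. This extends to continuous profiles by uniform approximation on compact sets, since the matrices of rank at most $n(2d+1)$ form a closed set.

Bessel's inequality bounds the Frobenius norm by $\|M\|_F^2\leq\int\tilde G^2\varphi_d$. Let $e_0=1$, $e_1=\varsigma\kappa I_1$, $e_2=\kappa I_2$ and $e_\mu:=\prod_ie_{\mu_i}\in[-1,1]$. Since $f^{(j)}*f^{(j)}=\varphi^{(2j)}$, we have $\int\tilde G\psi_d=\sum_\mu e_\mu M_{\mu\mu}$. This is at most the sum of the singular values of $M$, so
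\begin{equation}
\label{eq:Trace}
\int\tilde G\,\psi_d\leq\sqrt{n(2d+1)}\,\Big(\int\tilde G^2\varphi_d\Big)^{1/2}.
\end{equation}

\emph{Step 3: comparison of the two sides.} Because $\psi_d\geq0$, \eqref{eq:GaussianHyp} and~\eqref{eq:Trace} yield
\[
n(2d+1)\geq e^{-4\gamma d}R^{2d},\qquad R:=\frac{\int e^{\varsigma h^2x^2}\psi\,dx}{\big(\int e^{2\varsigma h^2x^2}\varphi\,dx\big)^{1/2}} .
\]
Let $m_2:=\int x^2\varphi$. Then $\int\psi=1$ and $\int x^2\psi=m_2+2\varsigma\kappa$. The numerator of $R$ is $1+\varsigma m_2h^2+2\kappa h^2+O(h^4)$, and the denominator is $1+\varsigma m_2h^2+O(h^4)$. Fix $h$ so small that $\kappa h^2\leq1$ and $R\geq e^{\kappa h^2}$ for both signs. The claim follows with $\gamma:=2\kappa h^2/5$.
\end{proof}

\section{Proof of Lemma~\ref{le:Shell}}
\label{app:Shell}
\begin{proof}
The normalization of the measure does not affect~\eqref{eq:Shell}, so we use Lebesgue measure on the unit ball. Let $\Pi$ be the orthogonal projection of $F$ onto the span of $|x|^{2j}$, $0\leq j<\nu$. Put $\psi_0:=F-\Pi$ on the ball and $\psi_0:=0$ outside it, and let $E:=\|\psi_0\|$. Then $\langle F,\psi_0\rangle=E^2$.

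\emph{Step 1: the projection is small.} By Markov's inequality, a polynomial $S\geq0$ of degree at most $m\geq1$ on $[0,1]$ satisfies $|S'|\leq2m^2\max S$. Integrating next to a maximum point gives $\max S\leq4m^2\int_0^1S$. Apply this to $S(s)=\Pi(s)^2s^{d-1}$, where $s=|x|$ and $m=4\nu+d$. The radii in the support of $F$ lie in an interval of length at most $2\Delta$. Hence, the integral of $\Pi^2$ over that support is at most $8m^2\Delta\|\Pi\|^2$. From $\|\Pi\|^2=\langle F,\Pi\rangle$ and the Cauchy--Schwarz inequality, we obtain $\|\Pi\|^2\leq8m^2\Delta\|F\|^2$, i.e.,
\begin{equation}
\label{eq:Residual}
E^2\geq\big(1-8(4\nu+d)^2\Delta\big)\|F\|^2 .
\end{equation}

\emph{Step 2: a polynomial that vanishes on the ridge directions.} We may assume $n<D$. The real homogeneous polynomials of degree $\nu$ form a space of dimension $D$, which we equip with the $L^2$ inner product of the uniform probability measure on the unit sphere. The sum of the squares of an orthonormal basis is rotation invariant, so it equals $D$ on the sphere. Let $P_1,\ldots,P_{D'}$, with $D'\geq D-n$, be an orthonormal basis of the subspace that vanishes at the directions $w_1,\ldots,w_n$ of $G$. Then $W:=D^{-1}\sum_jP_j^2$ vanishes on each line $\R w_i$. On the sphere, $0\leq W\leq1$, and the mean of $W$ is $\overline W=D'/D\geq1-n/D$.

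\emph{Step 3: an annihilating function.} The Fourier transform $\widehat\psi_0(\xi)$ is an entire power series in $\xi^T\xi$, whose $j$th coefficient is a multiple of $\int\psi_0|x|^{2j}$. Hence, $\widehat\psi_0(\xi)=(\xi^T\xi)^\nu\,\Omega(\xi^T\xi)$ for an entire function $\Omega$. For $\xi\in\mathbb{C}^d$, the value $|\Omega(\xi^T\xi)|$ is bounded if $|\xi^T\xi|\leq1$, and is at most $|\widehat\psi_0(\xi)|\leq\|\psi_0\|_{L^1}e^{|\operatorname{Im}\xi|}$ otherwise. So the entire function
\[
\widehat\psi(\xi):=W(\xi)\,\Omega(\xi^T\xi)
\]
is bounded by a polynomial in $|\xi|$ times $e^{|\operatorname{Im}\xi|}$. By the Paley--Wiener--Schwartz theorem~\cite[Theorem~7.3.1]{Hormander1990}, such a function is the Fourier transform of a distribution $\psi$ supported in the closed unit ball. For real $\xi\neq0$ we have $\widehat\psi(\xi)=W(\xi/|\xi|)\widehat\psi_0(\xi)$, so $\psi$ is a real $L^2$ function.

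Since $\widehat\psi$ vanishes on $\R w_i$, the function $\psi$ is orthogonal to all trigonometric polynomials in $w_i^Tx$. By density, $\langle G,\psi\rangle=0$. Since $\widehat F$ and $\widehat\psi_0$ are radial, Plancherel's identity in polar coordinates gives $\langle F,\psi\rangle=\overline WE^2$ and $\|\psi\|^2\leq\overline WE^2$. Therefore, $\overline WE^2=\langle F-G,\psi\rangle\leq\|F-G\|\,\overline W^{1/2}E$, so that $\|F-G\|^2\geq(1-n/D)E^2$. Together with~\eqref{eq:Residual}, this proves~\eqref{eq:Shell}.
\end{proof}

\section{Proof of Theorem~\ref{th:Main}}
\label{app:Main}
We write $u$ for $u_r$, which is the bounded solution of
\begin{equation}
\label{eq:Recursion}
u(j+1)=2u(j)+r(j+2)+g\big(u(j),r(j+1),r(j)\big).
\end{equation}

\begin{proof}[Proof of (i)]
\emph{Step 1: the references.} Let $h,\gamma$ be as in Lemma~\ref{le:Gaussian}, let $d,L$ be positive integers, and let $T:=3dL+3$. For $t\in[-h,h]^d$ and $m=1,\ldots,dL$, put $\tau_m:=\sqrt{2/(5\eta L)}\;t_{\lceil m/L\rceil}$ and
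\[
r(3m+1):=\tau_m,\qquad r(3m+2):=-2\tau_m,\qquad r(T+2):=-1 .
\]
All other samples are zero. This reference is affine in $t$, vanishes for $j\leq1$, and is bounded by one if $L$ is large.

\emph{Step 2: the ideal input.} Let $v(3m):=\tau_m$ for $m=1,\ldots,dL$, and $v(j):=0$ otherwise. At every $j$, either $v(j)=0$ or $r(j)=0$. Along $v$ we thus have $g_1=0$ and $\partial_ug_1=-\eta\tanh^2r(j)$, and $v$ solves~\eqref{eq:Recursion} for all $j\neq T$. By the mean value theorem, $\delta:=u-v$ satisfies
\[
\delta(j+1)=\Big(2+\partial_ug_1\big(\xi_j,r(j+1),r(j)\big)\Big)\delta(j),\qquad j\neq T,
\]
with $|\xi_j-v(j)|\leq|\delta(j)|$. Each factor is at least $2-\eta>3/2$. Since $\delta$ is bounded, $\delta(j)=0$ for $j>T$. Equation~\eqref{eq:Recursion} at $j=T$, where $r(T)=0$, then gives $\delta(T)=\frac12$. Consequently, $0<\delta(j)\leq(2/3)^{T-j}$ for $j\leq T$, and replacing every $\xi_j$ by $v(j)$ changes the logarithm of the product of the factors by $O(1)$. Since $v(0)=0$, we obtain
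\begin{align}
\label{eq:Product}
\begin{split}
\log u(0)&=-\sum_{j=0}^{T-1}\log\big(2-\eta\tanh^2r(j)\big)+O(1)\\
&=-T\log2+\sum_{m=1}^{dL}\Big(\frac{5\eta}{2}\tau_m^2+O(\tau_m^4)\Big)+O(1)\\
&=-T\log2+|t|^2+O(1+d/L).
\end{split}
\end{align}
Fix $L$ so that the last error term is at most $\gamma d/2$ for all large $d$. Then $u(0)\geq e^{-C_0d}$ for a constant $C_0>0$.

\emph{Step 3: the width.} Take $d:=\lfloor\ell/(2C_0)\rfloor$, so that $\eps\leq e^{-2C_0d}$. If $c$ and $\eps_0$ are small and $q\leq c\ell$, then $6^q\eps\leq\frac12e^{-C_0d}$ and $q\log3+\log2\leq\gamma d/2$. Lemma~\ref{le:Elimination} with $s_0=0$ gives $G\in\Sigma_{n+1}$ with $\frac12 3^{-q}\leq G(t)/u(0)\leq\frac32$ on $[-h,h]^d$. By~\eqref{eq:Product}, $G$ satisfies~\eqref{eq:GaussianHyp}. Hence, $n+1\geq e^{\gamma d}/(2d+1)$, which implies (i) after decreasing $c$ and $\eps_0$.
\end{proof}

\begin{proof}[Proof of (ii)]
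Read backward in time, the references below accumulate $|x|^2$ in the input, activate the ReLU neurons once, and then subtract $|x|^2$ again. The last step resembles uncomputation in reversible computing~\cite{Bennett1973}.

\emph{Step 1: a formula for the ideal input.} Let $\|r\|_\infty\leq1$, and put
\[
\omega(y):=2y+\eta\tanh y,\qquad\Lambda(j):=\big(|r(j+1)|-|u(j)+10r(j)-7|\big)_+ .
\]
Solving~\eqref{eq:Recursion} backward gives
\begin{equation}
\label{eq:Backward}
u(j)=-\frac\eta2\tanh r(j+1)-\sum_{m\geq j+2}2^{j-m}\omega\big(r(m)\big)-\eta\sum_{i\geq j}2^{j-i-1}\Lambda(i).
\end{equation}
Since $0\leq\Lambda\leq1$, we have $\|u\|_\infty\leq1+2\eta\leq2$. Hence, $\Lambda(j)=0$ whenever $r(j)\leq\frac25$.

\emph{Step 2: the references.} Let $d:=\lfloor\log_2(1/\eps)/32\rfloor$, which is large if $\eps_0$ is small. Set
\[
T:=2d+2,\quad\tau:=2^{-11d},\quad\Delta:=2^{-4d},\quad\mu:=-\tfrac32\omega''(\tfrac15)>0,\quad\sigma:=2^T\mu\tau^2 .
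\]
For $|x|\leq1$, $i=1,\ldots,d$, and both $(m,\varsigma)=(2i,-1)$ and $(m,\varsigma)=(T+2i,1)$, define
\[
r(m):=\varsigma\big(\tfrac15+2^{m/2}\tau x_i\big),\qquad r(m+1):=\varsigma\big(\tfrac15-2^{m/2+1}\tau x_i\big).
\]
These samples occupy the times $2,\ldots,T-1$ and $T+2,\ldots,T+2d+1$. They lie in $[-\frac25,\frac25]$, because $2^{m/2}\tau\leq2^{1-9d}$. We expand the odd function $\omega$ around $\frac15$. The linear terms of each pair cancel, which gives
\begin{multline}
\label{eq:Pair}
2^{-m}\omega\big(r(m)\big)+2^{-m-1}\omega\big(r(m+1)\big)\\
=\tfrac32\varsigma2^{-m}\omega(\tfrac15)-\varsigma\mu\tau^2x_i^2\big(1+O(2^{-9d})\big).
\end{multline}
Put $r(T+1):=\sigma\Delta\leq\frac25$, and $r(j):=0$ for $j\leq1$ and for $j>T+2d+1$. Let $v(x)$ be the sum of the first two terms on the right of~\eqref{eq:Backward} at $j=T$. It does not involve $r(T)$, it satisfies $|v(x)|\leq2$, and~\eqref{eq:Pair} gives
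\begin{equation}
\label{eq:Accumulate}
v(x)=v(0)+\sigma\big(|x|^2+O(2^{-9d})\big).
\end{equation}
Finally, put $u^*:=v(0)+\sigma/2$ and $r(T):=(7-u^*)/10\in[\frac25,1]$. The reference is affine in $x$ and bounded by one, and $\Lambda(j)=0$ for all $j\neq T$.

\emph{Step 3: the ideal input is a thin shell.} Let $\zeta:=(u(T)-u^*)/\sigma$. Then $\Lambda(T)=\sigma(\Delta-|\zeta|)_+$ and $u(T)=v(x)-\frac\eta2\Lambda(T)$. By~\eqref{eq:Accumulate},
\[
\zeta+\frac\eta2(\Delta-|\zeta|)_+=s,\qquad s:=\frac{v(x)-u^*}{\sigma}=|x|^2-\frac12+O(2^{-9d}).
\]
The left side is strictly increasing in $\zeta$. Solving for $\zeta$ gives $\Lambda(T)=\sigma\Phi(s)$, where $\Phi$ is the piecewise linear function through $(-\Delta,0)$, $(\eta\Delta/2,\Delta)$ and $(\Delta,0)$ that vanishes outside $[-\Delta,\Delta]$. This function is $2$--Lipschitz. In~\eqref{eq:Backward} at $j=0$, the terms $\pm\mu\tau^2x_i^2$ from~\eqref{eq:Pair} cancel. Hence, there is an $s_0$, independent of $x$, such that
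\begin{equation}
\label{eq:Bump}
u(0)-s_0=-\frac{\eta\mu\tau^2}{2}\big(F(x)+O(2^{-9d})\big),\qquad F(x):=\Phi\big(|x|^2-\tfrac12\big).
\end{equation}
In the norm of Lemma~\ref{le:Shell},
\begin{equation}
\label{eq:Mass}
\|F\|^2=\frac d2\int_0^1\Phi\big(s-\tfrac12\big)^2s^{d/2-1}\,ds\geq\frac d2\,4^{1-d/2}\,\frac{2\Delta^3}{3}\geq2^{-13d}.
\end{equation}

\emph{Step 4: the width.} If $c$ and $\eps_0$ are small, then $q\leq d/2$, and so $2^q\eps/\tau^2\leq2^{-9d}$. Multiply the function of Lemma~\ref{le:Elimination} by $-2/(\eta\mu\tau^2)$. By~\eqref{eq:Bump}, the resulting $G\in\Sigma_{n+1}$ satisfies $|G-F|\leq(1-3^{-d/2})F+O(2^{-9d})$ on the unit ball. By~\eqref{eq:Mass},
\[
\|G-F\|\leq\big(1-3^{-d/2}+O(4^{-d})\big)\|F\| ,
\]
and the factor on the right is less than one for large $d$. Apply Lemma~\ref{le:Shell} with $\nu=2^d$, for which $8(4\nu+d)^2\Delta=O(4^{-d})$. Either $n+1>D$, or
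\[
\Big(1-\frac{n+1}{D}\Big)\big(1-O(4^{-d})\big)\leq1-3^{-d/2}+O(4^{-d}).
\]
In both cases, $n+1\geq2^{-d}D$ for large $d$. Since $D\geq(2^d/d)^{d-1}$, we obtain $n\geq2^{d^2/2}$ for large $d$, which implies (ii).
\end{proof}

\section{Proofs of Theorem~\ref{th:Generic} and Corollary~\ref{co:Tanh}}
\label{app:Generic}
\begin{proof}[Proof of Theorem~\ref{th:Generic}]
Since $|\partial_uH|\geq\lambda>1$, the implicit function theorem shows that $\bar u$ is $C^3$, so $\log|z|$ is $C^2$. Choose $\beta>0$ and $\varsigma\in\{-1,1\}$ with $-\frac12\beta^2(\log|z|)''(\bar r_0)=\varsigma$. All signals below stay in a fixed compact set, on which $\log|\partial_uH|$ is Lipschitz.

\emph{Step 1: two references.} Let $h,\gamma$ be as in Lemma~\ref{le:Gaussian}, let $d,L$ be positive integers, and let $T:=dL+n_a$. For $t\in[-h,h]^d$ and $i=1,\ldots,d$, let $r$ equal $\bar r_i:=\bar r_0+\beta t_i/\sqrt L$ on the block $(i-1)L<j\leq iL$. Elsewhere, let $r$ equal $\bar r_0$. Let $r'$ agree with $r$, except that $r'(T+2)=\bar r_0+s$. Both references are bounded by one for large $L$ and small $s$. Put $\delta:=u_{r'}-u_r$.

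By~\eqref{eq:Fading}, $u_r(T)=u_{r'}(T+n_a+1)=\bar u(\bar r_0)$. The value $u_{r'}(T)$ follows from $n_a+1$ backward steps of~\eqref{eq:Inverse}, none of which involves the blocks. Hence, $\delta(T)$ is a differentiable function of $s$ alone, and its derivative at $s=0$ is $-\sum_iH_iz^{-i-1}=-\chi(\bar r_0)/z(\bar r_0)\neq0$. Fix a small $s$ with $\delta(T)\neq0$.

\emph{Step 2: the difference at time zero.} For $1\leq k\leq T$ we have $\phi_r(k)=\phi_{r'}(k)$, so that
\[
\delta(k)=\partial_uH\big(\xi_k,\phi_r(k)\big)\,\delta(k-1),\qquad|\xi_k-u_r(k-1)|\leq\lambda^{k-1-T}|\delta(T)| .
\]
Every factor has the sign of $a$. Hence, the sign of $\delta(0)$ does not depend on $t$, and
\[
\log|\delta(0)|=-\sum_{k=1}^{dL}\log\big|\partial_uH\big(u_r(k-1),\phi_r(k)\big)\big|+O(1).
\]
Compare $r$ with the constant reference $\bar r_i$. Their regressors differ by $O(L^{-1/2})$ at all times, and they agree at all but at most $n_a+1$ times in block $i$. By~\eqref{eq:Fading}, the distances from $(u_r(k-1),\phi_r(k))$ to the equilibrium for $\bar r_i$ have sum $O(L^{-1/2})$ over that block. The block thus contributes
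\[
-L\log|z(\bar r_i)|+O(L^{-1/2})=b_0+b_1t_i+\varsigma t_i^2+o(1).
\]
Here $b_0$ and $b_1$ depend on $L$ but not on $d$ or $t$, and $o(1)\to0$ as $L\to\infty$, uniformly in $d$, $i$ and $t$. Fix $L$ so that, for all large $d$, $\log|\delta(0)|-\varsigma|t|^2$ is within $\gamma d/2$ of an affine function of $t$. Then $|\delta(0)|\geq e^{-C_0d}$ for a constant $C_0>0$.

\emph{Step 3: the width.} Let $G(t)$ be the controller output at time $0$ for $r'$ minus that for $r$, multiplied by the sign of $\delta(0)$. Since $q=0$ and $r'-r$ does not depend on $t$, we have $G\in\Sigma_{n+1}$. Moreover, $\big|G-|\delta(0)|\big|\leq2\eps$. With $d:=\lfloor\ell/(2C_0)\rfloor$ and small $\eps$, the ratio $G/|\delta(0)|$ lies in $[\frac12,\frac32]$, so~\eqref{eq:GaussianHyp} holds. Lemma~\ref{le:Gaussian} gives $n+1\geq e^{\gamma d}/(2d+1)$, as required.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:Tanh}]
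By the analytic implicit function theorem, $\chi$ and $\log|z|$ are real analytic on $\R$. Since $\lambda\leq|z|\leq|a|+L_u$, the function $\log|z|$ is bounded. It is not constant, so it is not affine. Hence, both $\chi$ and $(\log|z|)''$ have only isolated zeros, and some $\bar r_0\in(-1,1)$ satisfies~\eqref{eq:Curved}.
\end{proof}

\section{Proof of Proposition~\ref{pr:Upper}}
\label{app:Upper}
\begin{proof}
Let $u^J:=\mathcal{T}_r^J0$. For $\|r\|_\infty\leq1$ we have $\|u^J-u_r\|_\infty\leq C\rho^J\leq\eps/2$ with some $J=O(\ell)$. The value $u^J(0)$ is a function $F_J(x)$ of $x=[r(2-n_a),\ldots,r(J+1)]^T\in[-1,1]^m$, where $m=J+n_a$. Because $\rho<1$, $F_J$ is Lipschitz in the supremum norm with a constant independent of $J$. By time invariance, it suffices to approximate $F_J$ within $\eps/2$.

Fix a point $b$ at which neither $\tanh$ nor any of its derivatives vanishes; only countably many points are excluded. Consider the forward difference of multi--order $\mu$ and step $s$ of $w\mapsto\tanh(b+w^Tx)$ at $w=0$. After division by $s^{|\mu|}$, it tends to $\tanh^{(|\mu|)}(b)\,x^\mu$ as $s\to0$, uniformly on the cube. Hence, every polynomial of total degree at most $D$ is a uniform limit of combinations of the $\binom{D+m}{m}$ neurons $\tanh(b+s\mu^Tx)$ with $|\mu|\leq D$.

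(a) The tensor Bernstein polynomial of $F_J$ with degree $D_1$ in each variable has error $O(\sqrt{m/D_1})$. So $D=O(m^2/\eps^2)$ gives error at most $\eps/4$, and $\binom{D+m}{m}\leq(D+1)^m=e^{O(\ell^2)}$.

(b) On a sufficiently thin complex strip around the real arguments, $g$ is holomorphic, and it is bounded together with its first two derivatives. We can thus choose the half--width $\tau$ so that $|\partial_ug|\leq L'$ on the strip, with $\rho':=(1+L')/|a|<1$. Since $g$ is real for real arguments, on this strip
\[
\|\operatorname{Im}\mathcal{T}_ru\|_\infty\leq\rho'\|\operatorname{Im}u\|_\infty+C\|\operatorname{Im}r\|_\infty .
\]
All iterates therefore stay in the strip if $\|\operatorname{Im}r\|_\infty\leq\min\{\tau,(1-\rho')\tau/C\}$. If also $\|r\|_\infty\leq2$, they are uniformly bounded, because $\|u^{j+1}\|_\infty\leq(\|u^j\|_\infty+C)/|a|$. So $F_J$ is holomorphic and bounded by $M$ on a product of Bernstein ellipses with parameter $R>1$, where $M$ and $R$ do not depend on $J$. By Cauchy's estimate, its tensor Chebyshev coefficient of index $\mu$ is at most $2^mMR^{-|\mu|}$ in magnitude. Truncation at total degree $D$ has error at most $2^mMR^{-D/2}(1-R^{-1/2})^{-m}$. This is at most $\eps/4$ for some $D=O(\ell)$, and $\binom{D+m}{m}\leq2^{D+m}=e^{O(\ell)}$.

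(c) Layer $j$ evaluates~\eqref{eq:Picard} to obtain $u^j(0),\ldots,u^j(J-j)$ from $x$ and $u^{j-1}(0),\ldots,u^{j-1}(J-j+1)$. This takes at most $J$ copies of the hidden layer of $g$, and $O(m)$ neurons that pass on $x$ and $u^{j-1}$. On a bounded interval, the identity is represented exactly by a shifted ReLU, and to any accuracy by $v\mapsto\tanh(sv)/s$.

(d) In this case $F_J=-\sum_{j=1}^Ja^{-j}\big(\theta^T\phi_r(j)+g(\phi_r(j))\big)$, which is a linear term plus $J$ copies of $g$.
\end{proof}

\end{document}
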